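\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pis}{\pi_{\rm E}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\thin}{\mathsf{T}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\median}{median}

\title{\textbf{The Sample Cost of Robust Imitation Learning\\ from Corrupted Demonstrations}}
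\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline imitation of a deterministic expert when each recorded action is replaced, with constant probability $\epsilon<1/2$, by an arbitrary outlier. We ask how many such demonstrations are needed to match the uniform guarantee of Behavior Cloning on $n$ clean ones. Let $b$ be the largest integer with $(1-\epsilon)^b>1/2$. We prove that $n^{1+1/b+o(1)}$ corrupted demonstrations suffice, with no loss of accuracy, for every policy class, every sequence of states and every measure of error, including closed-loop return. The exponent is optimal for every $\epsilon$. The estimator is a Median-of-Means (MOM) rule whose batches are designed from the states instead of drawn at random. Its analysis rests on a new sharp covering theorem for set systems. The results concern sample complexity and not running time.
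\end{abstract}

\section{Introduction}

Imitation Learning (IL) trains an agent from recorded expert behavior, which makes it useful when rewards are hard to specify and exploration is unsafe. Its basic offline method is Behavior Cloning (BC) \cite{Pom}, which fits a policy to the recorded state-action pairs. Real recordings contain gross errors, and a small fraction of them can ruin the fit.

Liu, Tang, Li and Luo \cite{Liu} addressed this problem with a MOM objective whose batches have constant size, at most $1/(3\epsilon)$. They argued that a constant fraction $\epsilon$ of outliers can be tolerated at essentially no statistical cost. In their experiments the actions of a random subset of the samples are overwritten, and the robust learner closely follows the learning curve of BC trained on clean data.

General guarantees for robust IL do not make this comparison. They bound the error by a complexity term such as $\log|\Pi|/N$, plus a term that grows with the corruption \cite{Liu,Roh}. On noiseless demonstrations BC can be far better than such a bound. It may interpolate at a rate faster than $1/N$, or recover the expert exactly. It may also determine quantities that an average action error does not control, such as derivatives of the policy or its behavior away from the demonstrations. In continuous control these quantities can decide whether the closed loop is stable \cite{TaSIL,Pit}. We therefore compare with BC directly.
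\begin{center}
\fbox{\parbox{.85\linewidth}{\centering How many corrupted demonstrations are needed to guarantee everything that Behavior Cloning guarantees from $n$ clean ones?}}
\end{center}

It is not clear in advance that any bound in terms of $n$ and $\epsilon$ alone exists. We show that one does, and we determine its exponent. It is $1+1/b$, where
\begin{equation}\label{eq:b}
b=b(\epsilon)=\max\{j\ge1:(1-\epsilon)^j>1/2\}
\end{equation}
is the largest size at which a batch is more likely than not to be clean. Thus $N$ corrupted demonstrations are always worth $N^{b/(b+1)-o(1)}$ clean ones, and in general they are worth no more (Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{The worth of $N$ corrupted demonstrations, up to a factor $N^{o(1)}$.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Corruption rate $\epsilon$ & $1\%$ & $5\%$ & $10\%$ & $20\%$ & $30\%\le\epsilon<50\%$\\
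\midrule
Clean demonstrations & $N^{68/69}$ & $N^{13/14}$ & $N^{6/7}$ & $N^{3/4}$ & $N^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item (Algorithm) We introduce Designed-Batch Behavior Cloning (Algorithm~\ref{alg}). It selects several collections of batches by looking at the states, and then minimizes the largest of the resulting MOM losses. Choosing the batches in this way removes the error floor of random batching.

\item (Theoretical guarantees) With $n^{1+1/b+o(1)}$ corrupted samples, the algorithm matches the error of BC on $n$ clean samples (Theorems~\ref{thm:main} and~\ref{thm:return}). There is no additive bias and no constant factor in the error. The policy class may be infinite and the actions continuous. The states need no independence or mixing.

\item (Matching lower bound) For every $\epsilon\in(0,1/2)$ there are tasks in which BC is exactly optimal after $n$ clean samples, while every learner given $cn^{1+1/b}$ corrupted samples loses a constant fraction of the return (Theorem~\ref{thm:lower}). Robustness therefore has a polynomial cost in general.
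\end{itemize}

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$ and assume $N\ge8$. Logarithms are natural. The positive constants $c,c_1,c_2$ depend only on $\epsilon$.

\paragraph{Outline.} Section~\ref{sec:setup} defines the corruption model and the clean benchmark. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:related} discusses earlier work. The proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Reinforcement Learning and Imitation Learning}

\paragraph{Markov decision processes.} We consider a Markov decision process (MDP) $M$ with states $\mathcal S$, actions $\mathcal A$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ has return $J_M(\pi)=\E\sum_{t\ge0}\gamma^tr_t$.

\paragraph{Imitation Learning.} The learner knows a class $\Pi$ of deterministic policies that contains the expert $\pis$. It does not interact with $M$. The recorded states $s_1,\dots,s_N$ are arbitrary. They may be independent draws from the expert's visitation distribution, or consecutive states along trajectories. We condition on them unless we say otherwise. The error of a policy $\pi$ is $d(\pis,\pi)$, for a known function $d:\Pi\times\Pi\to[0,\infty]$. We assume neither symmetry nor a triangle inequality.

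\paragraph{Behavior Cloning.} Given clean actions at the indices $T\subseteq[N]$, BC returns a policy in $\Pi$ that reproduces them. Its uniform guarantee, over experts and over ways of breaking ties, is
\[
\diam(T)=\sup\{d(\pi,\pi'):\ \pi,\pi'\in\Pi,\ \pi(s_i)=\pi'(s_i)\text{ for all }i\in T\}.
\]

\begin{definition}[Clean learning curve]
For $n\in[N]$, let $T$ be a uniformly random $n$-element subset of $[N]$. We define $\alpha_n$ as the smallest $\alpha$ for which $\Prob(\diam(T)\le\alpha)\ge1/2$.
\end{definition}

If $\Pi$ is a linear space and $d$ is given by a seminorm, then $\diam(T)$ is the worst error of BC for any one expert. If $\Pi$ is only convex and symmetric, such as a Sobolev or kernel ball, it is twice the worst error for the expert $0$. For general classes, uniformity over experts cannot be dropped (Remark~\ref{rem:uniform}).

\subsection{Learning from corrupted demonstrations}

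\begin{definition}[Corrupted actions]\label{def:corrupt}
Let $\epsilon\in(0,1/2)$. Given the states, each index $i\in[N]$ is \emph{exposed} independently with probability $\epsilon$. An adversary who sees the expert, all the states and the exposed set chooses an arbitrary action $a_i$ at every exposed index. Elsewhere $a_i=\pis(s_i)$. The learner receives $\mathcal D=(s_i,a_i)_{i\le N}$ and is not told which indices were exposed.
\end{definition}

This is the corruption mechanism of the experiments in \cite{Liu}, with independent locations and worst-case values. The formal model of \cite{Liu} also lets the adversary choose the locations and alter the states. In that model no comparison with $\alpha_n$ is possible. Two policies that differ at $\epsilon N$ recorded states can be made indistinguishable, although $O(1/\epsilon)$ clean samples separate them.

\section{Our Algorithm}\label{sec:alg}

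A MOM method averages the loss within disjoint batches and takes the median of the averages \cite{LM,LL}. For a set of indices $B$ we use the loss
\[
\ell_B(\pi)=\frac1{|B|}\sum_{i\in B}\one\{\pi(s_i)\ne a_i\}.
\]
By \eqref{eq:b}, most batches of size at most $b$ are clean, so the expert has median loss zero.

A partition of the whole sample has a blind spot, however. Suppose that two policies differ at fewer than $N/(2b)$ recorded states. With batches of size $b$, most batches give them the same loss. The median of the loss differences, which is the statistic used in \cite{Liu}, is then zero even without corruption. To separate the two policies, the batches must be placed where they differ. There may be too many pairs of policies to give each pair its own batches, so the batches must be shared.

\subsection{Designed-Batch Behavior Cloning}

Set $\eta=\frac12\big((1-\epsilon)^b-\frac12\big)$ and $\lambda=2\eta^2$.

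\begin{definition}[Design]\label{def:design}
A \emph{batch} is a nonempty subset of $[N]$ with at most $b$ elements. A \emph{batching} $\cB$ is a collection of pairwise disjoint batches, which need not cover $[N]$. A set $S\subseteq[N]$ \emph{blocks} $\cB$ if fewer than $\eta|\cB|$ of its batches are disjoint from $S$. A \emph{design} for a family $\cF$ of subsets of $[N]$ is a set $\cC$ of batchings such that every $S\in\cF$ blocks at least one of them. Its \emph{cost} is $\sum_{\cB\in\cC}e^{-\lambda|\cB|}$.
\end{definition}

The cost bounds the probability that some batching has too few clean batches. The family to be covered is
\[
\cF_\alpha=\{S\subseteq[N]:\ \diam([N]\setminus S)>\alpha\}.
\]
It contains the disagreement set of every pair of policies with $d(\pi,\pi')>\alpha$.

\begin{algorithm}[h]
\caption{Designed-Batch Behavior Cloning.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} demonstrations $\mathcal D$, class $\Pi$, error measure $d$, rate $\epsilon$, confidence $\delta$.
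\STATE Among the finitely many values of $\diam$, find the smallest $\widehat\alpha$ such that $\cF_{\widehat\alpha}$ has a design $\cC$ of cost at most $\delta$. This step uses only the states.
\STATE \textbf{Return:} $\displaystyle \pih\in\arg\min_{\pi\in\Pi}\ \max_{\cB\in\cC}\ \median_{B\in\cB}\ \ell_B(\pi)$.
\end{algorithmic}
\end{algorithm}

Here the median is the lower median, and a maximum over an empty design is zero. Step 2 is well defined because $\cF_\alpha$ is empty for $\alpha=\diam(\emptyset)$. The algorithm does not need to know $n$ or $\alpha_n$. We do not claim that either step can be carried out in polynomial time.

\section{Theoretical Analysis}\label{sec:theory}

We first bound the policy distance, then the sub-optimality, and then show that the exponent cannot be improved.

\subsection{The upper bound for the policy distance}

\begin{theorem}\label{thm:main}
Let $\Pi$, $d$ and the states be arbitrary, and let $\mathcal D$ follow Definition~\ref{def:corrupt}. Let $\delta\in(0,1/2)$, and suppose that
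\begin{equation}\label{eq:N}
N\ \ge\ e^{c_1(\log\log N)^2}\Big(n^{1+1/b}+n\log\frac1\delta\Big).
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a policy with $d(\pis,\pih)\le\alpha_n$.
\end{theorem}

For example, exact recovery from clean data implies exact recovery from corrupted data, and a clean rate $n^{-a}$ implies a robust rate $N^{-ab/(b+1)+o(1)}$.

The main task is to prove that a cheap design exists. We know only that a random $n$-element set often intersects every member of $\cF_{\alpha_n}$. The following covering theorem shows that this is enough.

\begin{theorem}\label{thm:cover}
Fix any integer $b\ge1$ and any $\eta\in(0,1)$ and $\lambda>0$ in Definition~\ref{def:design}. There is $C=C(b,\eta,\lambda)$ with the following property. Let $\delta\in(0,1/2)$, and let $\cF$ be a family of subsets of $[N]$ with no design of cost at most $\delta$. For $p\in[8/N,1]$, let $Q$ contain each element of $[N]$ independently with probability $1-e^{-p}$. Then
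\[
-\log\Prob(Q\cap S=\emptyset\text{ for some }S\in\cF)\ \le\ e^{C(\log\log N)^2}\Big(Np^{b+1}+p\log\frac1\delta\Big).
\]
\end{theorem}

The proof conditions $Q$ to avoid some member of the family and studies the elements that can no longer be added to it. Suppose that a $\theta$-fraction of the conditioned set already reveals that an element is forbidden. Either this has probability about $\theta^b$ or less, or it is explained by at most $b-1$ points. In the second case those points and the element form a batch. Many such batches would give a cheap batching, so the first case must dominate. Iterating over scales gives the power $p^{b+1}$.

\begin{remark}[Bounded noise]
Suppose that unexposed actions are only within distance $\xi$ of the expert's. Let the loss count deviations larger than $\xi$, and define $\diam$ using agreement up to $2\xi$. Then Theorem~\ref{thm:main} holds with the same proof.
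\end{remark}

\subsection{The upper bound for the sub-optimality}

Let $\cM$ be a known set of tasks $(M,\pi)$, each consisting of an MDP and its expert $\pi\in\Pi$. Suppose that it contains the true task $(M,\pis)$. Take
\begin{equation}\label{eq:d}
d(\pi,\pi')=\sup\{(J_{M'}(\pi)-J_{M'}(\pi'))_+:\ (M',\pi)\in\cM\},
\end{equation}
with $\sup\emptyset=0$. Then $\alpha_n$ is the sub-optimality that clean BC guarantees on $\cM$.

\begin{theorem}\label{thm:return}
Under \eqref{eq:N}, with probability at least $1-\delta$,
\[
J_M(\pis)-J_M(\pih)\le\alpha_n .
\]
If the states are i.i.d.\ and $\Prob(\diam([n])\le\alpha)\ge3/4$, then $J_M(\pis)-J_M(\pih)\le\alpha$ with probability at least $1-2\delta$ over the states and the corruption.
\end{theorem}

The horizon $1/(1-\gamma)$ does not appear in \eqref{eq:N}. Errors may compound for clean BC, but the corruption adds no further compounding.

\subsection{The lower bound}

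\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1/2)$ and $\gamma\in(0,1)$, and let $N$ be sufficiently large. In each case below there are a finite class $\Pi$ and a set of tasks $\cM$, with $d$ as in \eqref{eq:d}, that have the stated clean guarantee.
\begin{enumerate}
\item[(a)] The states form one expert trajectory, and $\alpha_n=0$ for $n\ge c_2N^{b/(b+1)}$.
\item[(b)] The states are i.i.d., and $\Prob(\diam([n])=0)\ge3/4$ for $n\ge c_2N^{(b+1)/(b+2)}$.
\end{enumerate}
In both cases, for every learner given $N$ corrupted samples, there are a task and an adversary with
\[
\E\big[J_M(\pis)-J_M(\pih)\big]\ \ge\ \frac{\gamma^2}{10(1-\gamma)} .
\]
The learner may output a randomized, history-dependent policy outside $\Pi$.
\end{theorem}

Part (a) shows that the exponent $1+1/b$ in \eqref{eq:N} is exact. For the special case of i.i.d.\ states, part (b) places the exponent between $1+1/(b+1)$ and $1+1/b$.

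\begin{remark}[The benchmark must be uniform]\label{rem:uniform}
Split a large finite state space into two halves and draw the states uniformly. Let $\Pi$ consist of the indicators of sets that lie in one half and fill at least an $\epsilon/2$ fraction of it. Let $d$ indicate whether two policies use different halves. For each fixed expert, $O(1/\epsilon)$ clean samples usually contain an action $1$, after which BC has error zero. Now let the expert be a random subset of density $\epsilon$ in a random half, and let the adversary write $1$ at every exposed state of the other half. As the state space grows with $N$ fixed, the recorded actions become i.i.d.\ Bernoulli$(\epsilon)$ whichever half is used. So a clean guarantee that holds separately for each expert gives no bound on $N$.
\end{remark}

\section{Related Work}\label{sec:related}

\textbf{Imitation Learning.} Sharp rates for clean BC are known for tabular and for general policy classes \cite{Raj,FBM}. Robust offline methods include reweighting \cite{SY}, the MOM tournament of \cite{Liu}, and the $\rho$-estimator \cite{Roh}. We take from \cite{Liu} the idea of constant-size batches and the comparison with clean BC, but we do not use its theorems. Sriraman et al.\ \cite{Sri} prove offline lower bounds exponential in the horizon for trajectories generated by a noisy expert. In our model only the recording is corrupted.

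\textbf{Robust learning.} Outliers at random locations are a form of Massart noise \cite{MN}. They have been studied for low-rank matrices \cite{CLMW}, polynomials \cite{KKP}, and linear and ReLU regression \cite{DPT,DGKPX}. These works exploit the structure of the class, and several give efficient algorithms. Hopkins et al.\ \cite{HKLM} reduce noisy learning to realizable learning for general classes. Their guarantee concerns an average loss, and its sample cost grows with the target accuracy. Blanc and Valiant \cite{BV} relate adaptive and oblivious adversaries up to a polynomial, starting from a learner that is already robust. Our result can also be read as a passage from random erasures to errors. For block decoding of binary linear codes, such a passage is proved in \cite{HSS}.

\textbf{Thresholds and hypercontractivity.} Theorem~\ref{thm:cover} is related to the spread lemma \cite{ALWZ,FKNP} and the Park--Pham theorem \cite{PP}. Those results say that a family with no cheap cover has a member inside a random set. Here the random set, $[N]\setminus Q$, has density $1-N^{-\Theta(1)}$, and the constant losses in those arguments become losses in the exponent. Our proof borrows a closure step in the spirit of \cite{Raz}, the use of the hard-core model from \cite{CS}, and the choice of a maximal kernel from \cite{ALWZ}. Lemma~\ref{lem:moment} is a version of global hypercontractivity \cite{KLLM}, and Lemma~\ref{lem:global} adapts the level-$d$ argument of \cite{KLM}. The lower bound uses standard parity secret sharing.

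\subsection{Summary and Future Works}

For deterministic experts and randomly located action outliers, the worst-case cost of robustness is the passage from $n$ to $n^{1+1/b+o(1)}$ samples. MOM attains this cost once its batches are designed. It remains open to find the exact exponent for i.i.d.\ states, to remove the factor $e^{O((\log\log N)^2)}$, and to compute designs efficiently for structured policy classes.

\begin{thebibliography}{99}\small
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 2021.
\bibitem{BV} G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
\bibitem{CS} M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.
\bibitem{CLMW} E. Cand\`es, X. Li, Y. Ma, J. Wright. Robust principal component analysis? \emph{J. ACM}, 2011.
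\bibitem{DGKPX} I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem{DPT} I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. \emph{NeurIPS}, 2021.
\bibitem{FBM} D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.}, 2021.
\bibitem{HSS} J. H\k{a}z\l{}a, A. Samorodnitsky, O. Sberlo. On codes decoding a constant fraction of errors on the BSC. \emph{STOC}, 2021.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{HKLM} M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.
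\bibitem{KKP} D. Kane, S. Karmalkar, E. Price. Robust polynomial regression up to the information theoretic limit. \emph{FOCS}, 2017.
\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.}, 2024.
\bibitem{KLM} N. Keller, N. Lifshitz, O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356.
\bibitem{LL} G. Lecu\'e, M. Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.}, 2020.
\bibitem{Liu} L. Liu, Z. Tang, L. Li, D. Luo. Robust imitation learning from corrupted demonstrations. arXiv:2201.12594.
\bibitem{LM} G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 2020.
\bibitem{MN} P. Massart, \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 2006.
\bibitem{PP} J. Park, H. T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 2024.
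\bibitem{TaSIL} D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. \emph{NeurIPS}, 2022.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{Pom} D. Pomerleau. ALVINN: an autonomous land vehicle in a neural network. \emph{NeurIPS}, 1988.
\bibitem{Raj} N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
\bibitem{Raz} A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 1985.
\bibitem{Roh} D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
\bibitem{SY} F. Sasaki, R. Yamashina. Behavioral cloning from noisy demonstrations. \emph{ICLR}, 2021.
\bibitem{Pit} M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. \emph{COLT}, 2025.
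\bibitem{Sri} V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need: the optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
\end{thebibliography}

\appendix
\section{Proofs}

We begin with two lemmas on the biased cube. Let $z\in\{0,1\}^\Omega$ have i.i.d.\ Bernoulli$(\theta)$ coordinates, where $\Omega$ is finite. Write $D_uh=h|_{z_u=1}-h|_{z_u=0}$ and $D_T=\prod_{u\in T}D_u$. Let $g^{=j}$ be the degree-$j$ part of $g$ in the orthogonal basis $\prod_{u\in T}(z_u-\theta)$. The constants $C_0,C_1,C_2$ are absolute.

\begin{lemma}\label{lem:moment}
Let $h$ be a multilinear polynomial of degree at most $j$ with values in a Euclidean space. Suppose that $\|D_Th\|_2\le M$ for all $T\subseteq\Omega$, including $T=\emptyset$. Then, for $k\ge2$,
\[
\|h\|_k^k\le(C_0k)^{jk}M^{k-2}\|h\|_2^2 .
\]
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being immediate. Order $\Omega$. Put $\sigma^2=\theta(1-\theta)$, $h_u=\E[D_uh\mid z_{<u}]$ and $\vec h=(\sigma h_u)_u$. The martingale differences of $h$ are $\Delta_u=(z_u-\theta)h_u$, and their predictable quadratic variation is $|\vec h|^2$. The Rosenthal--Burkholder inequality in Hilbert space \cite[Theorem 4.1]{Pin} gives, for an absolute $C$,
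\[
\|h-\E h\|_k\le Ck\Big(\|\vec h\|_k+\big(\textstyle\sum_u\|\Delta_u\|_k^k\big)^{1/k}\Big).
\]
Moreover $\|\Delta_u\|_k^k\le\sigma^2\|h_u\|_k^k$.

If $u$ comes after all of $T$, then $D_Th_u=\E[D_uD_Th\mid z_{<u}]$, and otherwise $D_Th_u=0$. Hence $\|D_Th_u\|_2\le M$ and $\|D_T\vec h\|_2^2\le\Var(D_Th)\le M^2$. The induction hypothesis thus applies to $\vec h$ and to every $h_u$. Since $\sum_u\sigma^2\|h_u\|_2^2=\|\vec h\|_2^2\le\|h\|_2^2$, both terms in the bracket are at most $(C_0k)^{j-1}(M^{k-2}\|h\|_2^2)^{1/k}$. So is $|\E h|$, and $C_0=2C+1$ works.
\end{proof}

The \emph{$t$-thinning} $\thin_tY$ of a set or multiset $Y$ keeps each point independently with probability $t$.

\begin{lemma}\label{lem:global}
Let $k\ge2$, $t\le1/2$ and $\theta\le q\le t/(C_1k^2)$. Let $g:\{0,1\}^\Omega\to[0,1]$ have mean $\mu\ge e^{-k}$, and suppose that $\E[g\mid z_T\equiv1]\le(q/\theta)^{|T|}\mu$ for all $T$. Generate $z$ as the indicator of $\thin_{\theta/t}Y$, where $Y=\thin_t\Omega$. Then $\Prob(\E[g\mid Y]<\mu/2)\le1/32$.
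\end{lemma}

\begin{proof}
Put $r=q/\theta\ge1$ and $C_2=4eC_0$. We first show the following by induction on $j$. If $g$ is any $[0,1]$-valued function, $\beta\ge e^{-k}$, and $\E[g\mid z_T\equiv1]\le r^{|T|}\beta$ for all $T$, then
\begin{equation}\label{eq:level}
\|g^{=j}\|_2\le(C_2k\sqrt r)^j\beta .
\end{equation}
This is clear for $j=0$. Let $j\ge1$ and $h=g^{=j}$. For $1\le|T|=i\le j$ we have $D_Th=(D_Tg)^{=j-i}$. The function $D_Tg$ is a signed sum of $2^i$ restrictions of $g$. As $\theta\le1/2$, each of them satisfies the hypothesis with $(2r)^i\beta$ in place of $\beta$. Therefore
\[
\|D_Th\|_2\le(4r)^i(C_2k\sqrt r)^{j-i}\beta\le M_0:=(4r)^j(C_2k)^{j-1}\beta .
\]
H\"older's inequality and Lemma~\ref{lem:moment} give
\[
\|h\|_2^2=\E[gh]\le\beta^{1-1/k}\|h\|_k\le e\beta(C_0k)^j\max\{\|h\|_2,M_0\}.
\]
Either value of the maximum yields \eqref{eq:level}.

The variables $\E[z_u-\theta\mid Y]$ are independent and centered, with variance at most $(\theta/t)\Var(z_u)$. Hence
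\[
\Var(\E[g\mid Y])\le\sum_{j\ge1}(\theta/t)^j\|g^{=j}\|_2^2\le\mu^2\sum_{j\ge1}(C_2^2k^2q/t)^j\le\mu^2/128
\]
for $C_1=129C_2^2$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

In this subsection $C$ depends only on $b,\eta,\lambda$ and may change from line to line. The family $\cF$ is nonempty, so the left side of the claimed inequality is at most $pN$. We may therefore assume that $N$ is large. Put $K=2N^2/\delta$.

\paragraph{Passing to a closed family.}
Let $\cG\subseteq\cF$ be nonempty. Let $\cI$ be the collection of finite multisets over $[N]$ that are disjoint from some member of $\cG$. Membership in $\cI$ depends only on the support and is preserved by deleting points. We write $+$ for the sum of multisets. Let $Q_p$ have independent Poisson$(p)$ multiplicities, and let $X_p$ be $Q_p$ conditioned to lie in $\cI$. Define
\[
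H(p)=-\log\Prob(Q_p\in\cI),\qquad m(p)=\E\,\#\{v\in[N]:X_p+v\notin\cI\}.
\]
The function $H$ is nondecreasing and $0\le H(p)\le pN$. It suffices to prove the claimed bound for $H(p)$, for one choice of $\cG$.

We say that a multiset $X$ \emph{forces} a batching $\cB$ if $X+B\in\cI$ for fewer than $\eta|\cB|$ of the batches $B\in\cB$. We call $\{1/N,2/N,\dots,1\}$ the \emph{grid}.

\begin{lemma}\label{lem:closed}
There is a nonempty $\cG\subseteq\cF$ such that, for every $p$ in the grid and every batching $\cB$,
\begin{equation}\label{eq:closed}
\Prob(X_p\text{ forces }\cB)\le Ke^{-\lambda|\cB|}.
\end{equation}
\end{lemma}

\begin{proof}
Start from $\cG=\cF$. While some pair $(p,\cB)$ violates \eqref{eq:closed}, record $\cB$ and delete from $\cG$ all the sets that block it. If $X$ forces $\cB$, then every member of $\cG$ disjoint from $X$ blocks $\cB$, so $X$ leaves $\cI$. A step that leaves $\cG$ nonempty therefore increases $H(p)$ by at least $Ke^{-\lambda|\cB|}$, and it decreases no value of $H$. The sum of $H$ over the grid is at most $N^2$, so these steps have total cost at most $N^2/K=\delta/2$. Any single step costs less than $1/K$. If $\cG$ became empty, the recorded batchings would form a design for $\cF$ of cost at most $\delta$, contrary to the assumption.
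\end{proof}

Fix this $\cG$. In the next three lemmas, $p$ is a fixed grid point, and we abbreviate $X=X_p$, $H=H(p)$ and $m=m(p)$. For $\theta,\kappa\in(0,1)$ let $R=\thin_\theta X$ and define
\[
\psi_v(R)=\Prob(X+v\in\cI\mid R),\qquad f_v(R)=\one\{\psi_v(R)\le\kappa\},\qquad x=\sum_v\E f_v(R).
\]
We set $f_v=0$ outside $\cI$. Thus $x$ counts the elements that the thinned sample reveals to be probably forbidden. By definition,
\begin{equation}\label{eq:calib}
\sum_v\E\big[f_v(R)\,\one\{X+v\in\cI\}\big]\le\kappa x .
\end{equation}

\paragraph{Reducing to a bound on $x$.}

\begin{lemma}\label{lem:thin}
$H(\kappa\theta p/4)\le2\theta p\,x$.
\end{lemma}

\begin{proof}
We scan $v=1,\dots,N$ and accept some elements of $R$, using independent coins. Let $r_v$ be the conditional probability of $X+v\in\cI$ given the earlier accept-or-reject decisions.

Condition on $X-R$ and on all the multiplicities of $R$ except that of $v$. This determines whether $X+v\in\cI$. The remaining multiplicity is Poisson$(\theta p)$ if so, and is zero otherwise. Hence, given the earlier decisions, $v\in R$ with probability $(1-e^{-\theta p})r_v$.

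If $r_v\ge\kappa/2$ and $v\in R$, accept $v$ with probability $\kappa/(2r_v)$. In all other cases reject it. The conditional acceptance probability is $\rho=\kappa(1-e^{-\theta p})/2$ when $r_v\ge\kappa/2$, and is zero otherwise. Put $p'=-\log(1-\rho)$, which lies in $[\kappa\theta p/4,\theta p]$. By the chain rule, the relative entropy of the accepted set with respect to the support of $Q_{p'}$ equals $p'\sum_v\Prob(r_v<\kappa/2)$. The accepted set always lies in $\cI$, so this relative entropy is at least $H(p')$.

Finally, $r_v$ is the conditional mean of $\psi_v(R)$ given the earlier decisions. Markov's inequality gives $\Prob(r_v<\kappa/2)\le2\E f_v(R)$.
\end{proof}

\paragraph{Short tuples predict few forbidden elements.}
Let $\nu$ be the smallest multiple of $4$ with $\nu\ge24(b+2)\log N$, and let $t=1/(2\nu)$. Assign the points of $X$ independently and uniformly to $2\nu$ blocks $X_1',\dots,X_\nu',Y_1,\dots,Y_\nu$, and put $X'=\sum_iX_i'$. Let $W=(W_1,\dots,W_\nu)$ be a conditionally independent copy of $(X_i')_i$ given $(Y_i)_i$. The joint law of the $2\nu$ blocks has relative entropy $H$ with respect to independent Poisson blocks. Consequently the mutual information satisfies
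\begin{equation}\label{eq:info}
I(W;X)\le I\big(W;(Y_i)_i\big)=I\big((X_i')_i;(Y_i)_i\big)\le H .
\end{equation}

Below, $\tau$ ranges over ordered tuples from $[N]$ of length $0\le|\tau|\le b-1$. For a multiset $Y$, let $Y^{(\tau)}$ be the number of ordered tuples of distinct points of $Y$ with labels $\tau$. A Poisson variable $P$ of mean $a$ satisfies $\E[PF(P)]=a\E F(P+1)$. Applying this repeatedly, with the factor $\one\{X\in\cI\}$ included, gives the Mecke formula
\begin{equation}\label{eq:mecke}
\E\big[X'^{(\tau)}F(X')\big]=(p/2)^{|\tau|}\,\E\big[\one\{X+\tau\in\cI\}F(X'+\tau)\big].
\end{equation}
Here $F$ may also depend on $(Y_i)_i$ and $W$. The same formula holds for the block $Y_1$, with $tp$ in place of $p/2$ and with $F$ depending on the other blocks.

\begin{lemma}\label{lem:predict}
Let $w(\tau,v)\in[0,1]$ be functions of $W$. Put $\phi_v=\sum_\tau w(\tau,v)X'^{(\tau)}$ and $\Phi=\E\sum_v\phi_v\one\{X+v\in\cI\}$. Then
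\[
\E\sum_v\min\{\phi_v,1\}\le C(H+\log K+\Phi).
\]
\end{lemma}

\begin{proof}
A \emph{fractional matching} is a nonnegative weight $\omega$ on batches such that every element $u$ has load $\sum_{B\ni u}\omega(B)\le1$. Write $|\omega|$ for its total weight. We first claim that if $\omega$ is a function of a discrete random variable $Z$, then
\begin{equation}\label{eq:match}
\E|\omega|\le C\Big(I(Z;X)+\log K+\E\sum_B\omega(B)\one\{X+B\in\cI\}\Big).
\end{equation}
Select each batch independently with probability $\omega(B)/(2b)$, and keep the selected batches that meet no other selected batch. This gives a batching $\cB$ with $I(\cB;X)\le I(Z;X)$. Given $(Z,X)$, it contains $B$ with probability between $\omega(B)/(4b)$ and $\omega(B)/(2b)$.

Let $G=\lambda|\cB|\one\{X\text{ forces }\cB\}$. By \eqref{eq:closed}, the mean of $e^G$ is at most $1+K$ when $\cB$ and $X$ are drawn independently from their marginals. The variational formula for relative entropy gives $\E G\le I(Z;X)+\log(1+K)$. If $X$ does not force $\cB$, then $|\cB|\le\eta^{-1}\#\{B\in\cB:X+B\in\cI\}$. Adding the two cases proves \eqref{eq:match}.

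We now query multiplicities of $X'$ in $b$ rounds. Before round $r$ we have queried a set $U_{r-1}\subseteq[N]$, with $U_0=\emptyset$. Let $Z_r$ consist of $W$ and the answers so far. Split each tuple $\tau$ into its coordinates $\tau_{\rm in}$ inside $U_{r-1}$ and $\tau_{\rm out}$ outside it. Define
\[
\widetilde\omega_r(B)=\sum_{(\tau,v):\ v\notin U_{r-1},\ \tau_{\rm out}\cup\{v\}=B}w(\tau,v)\,X'^{(\tau_{\rm in})}(p/2)^{|\tau_{\rm out}|}.
\]
Choose, as a function of $Z_r$, a fractional matching $\omega_r\le\widetilde\omega_r$ of maximum total weight. Let $V_r$ be the set of elements with load $1$. Query them, and set $U_r=U_{r-1}\cup V_r$. The sets $V_r$ are disjoint, and
\begin{equation}\label{eq:maximal}
|V_r|\le b|\omega_r|,\qquad \sum_{B\cap V_r=\emptyset}\widetilde\omega_r(B)\le|\omega_r|.
\end{equation}
The second inequality holds because $\omega_r=\widetilde\omega_r$ on batches disjoint from $V_r$, by maximality.

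Each query is determined by $W$ and the earlier answers. So, given $Z_r$ and $(Y_i)_i$, the unqueried multiplicities are still independent Poisson$(p/2)$ variables conditioned on $X\in\cI$. Formula \eqref{eq:mecke} therefore applies conditionally to $\tau_{\rm out}$. Since $X'^{(\tau)}=X'^{(\tau_{\rm in})}X'^{(\tau_{\rm out})}$, it gives
\begin{equation}\label{eq:shift}
\E\sum_B\widetilde\omega_r(B)\one\{X+B\in\cI\}\le\Phi,\qquad
\E\big[X'^{(\tau_{\rm out})}\mid Z_r\big]\le(p/2)^{|\tau_{\rm out}|}.
\end{equation}
Likewise, every answer is a nonnegative integer with conditional mean at most $1$, so its conditional entropy is at most $\log4<2$. With \eqref{eq:info} this gives $I(Z_r;X)\le H+2\E|U_{r-1}|$. By \eqref{eq:match}, \eqref{eq:maximal}, \eqref{eq:shift} and induction on $r\le b$, we obtain $\E|\omega_r|\le C(H+\log K+\Phi)$.

A tuple has at most $b-1$ coordinates, so it avoids one of $V_1,\dots,V_b$. Hence
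\[
\sum_v\min\{\phi_v,1\}\le|U_b|+\sum_{r=1}^b\ \sum_{(\tau,v):\ v\notin U_r,\ \tau\cap V_r=\emptyset}w(\tau,v)X'^{(\tau)} .
\]
By \eqref{eq:shift} and \eqref{eq:maximal}, the $r$-th inner sum has mean at most $\E|\omega_r|$. Also $|U_b|\le b\sum_r|\omega_r|$. The lemma follows.
\end{proof}

\paragraph{Bounding $x$.}

\begin{lemma}\label{lem:x}
There are $L\le(\log N)^C$ and $\kappa\in[4/L,1)$ such that, for all $\theta\in[1/N,1/L]$,
\[
x\le L(\theta^bm+H+\log K).
\]
\end{lemma}

\begin{proof}
Set
\[
k=(b+1)\log N,\qquad q=\frac t{C_1k^2},\qquad \zeta=\frac1{64}\Big(\frac q{2t}\Big)^b,\qquad \vartheta=\frac\theta t .
\]
We take $L\ge e^2/(\zeta t)$. Then $\vartheta\le\zeta/e^2$ and $1/N\le\theta\le\min\{q,\zeta\}$. We construct weights for Lemma~\ref{lem:predict} and estimate the two sides of its conclusion.

\emph{The weights.} For a fixed multiset $Y$, define the following averages over the thinning alone:
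\[
A_v(Y)=\E f_v(\thin_\vartheta Y),\qquad G_v(\tau,Y)=\vartheta^{|\tau|}\,\E f_v(\tau+\thin_\vartheta Y).
\]
Let $u_v(\tau,Y)=G_v(\tau,Y)$ if
\begin{equation}\label{eq:heavy}
G_v(\tau,Y)\ge\zeta A_v(Y+\tau)\quad\text{and}\quad A_v(Y+\tau)\ge e^{-k},
\end{equation}
and let $u_v(\tau,Y)=0$ otherwise. Let $w(\tau,v)$ be the $(\nu/2)$-th largest of the numbers $u_v(\tau,W_i)$.

Call $(\tau,v)$ \emph{regular} if at least $\nu/4$ of the numbers $u_v(\tau,Y_i)$ are at least $w(\tau,v)$, and at least $\nu/4$ of them are at most $w(\tau,v)$. The blocks $W_1,\dots,W_\nu,Y_1,\dots,Y_\nu$ are exchangeable. Rank their $2\nu$ values, breaking ties at random. If the pair is not regular, then the top $3\nu/4$ ranks or the bottom $3\nu/4$ ranks contain at least $\nu/2$ of the $W_i$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, this has probability at most $2e^{-\nu/24}$. There are at most $bN^b$ pairs, so the expected number of irregular pairs is at most $2b/N^2\le1/N$.

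\emph{Upper bound for $\Phi$.} We claim that for every multiset $Y$,
\begin{equation}\label{eq:few}
\sum_\tau Y^{(\tau)}u_v(\tau,Y-\tau)\le b(k/\zeta)^bA_v(Y).
\end{equation}
The left side vanishes unless $A_v(Y)\ge e^{-k}$. In that case, condition $\thin_\vartheta Y$ on $f_v=1$. The conditioned law has relative entropy at most $k$ with respect to the product law, and this bounds the sum of the relative entropies of its marginals. A point kept with conditional probability $a\ge\zeta$ contributes at least $a\log(a/\vartheta)-a\ge\zeta$. So there are at most $k/\zeta$ such points. A tuple of points with labels $\tau$ is kept with conditional probability $G_v(\tau,Y-\tau)/A_v(Y)$. By \eqref{eq:heavy}, it contributes to \eqref{eq:few} only if it consists of such points, and it then contributes at most $A_v(Y)$. This proves the claim.

A regular pair has $w(\tau,v)\le\frac4\nu\sum_iu_v(\tau,Y_i)$. We apply \eqref{eq:mecke} first to $X'$ and then to $Y_1$, noting that $p/2=\nu tp$:
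\begin{align}
\Phi&=\sum_{\tau,v}(p/2)^{|\tau|}\,\E\big[w(\tau,v)\one\{X+\tau+v\in\cI\}\big]\notag\\
&\le1+4\nu^b\sum_{\tau,v}(tp)^{|\tau|}\,\E\big[u_v(\tau,Y_1)\one\{X+\tau+v\in\cI\}\big]\notag\\
&=1+4\nu^b\sum_v\E\Big[\one\{X+v\in\cI\}\sum_\tau Y_1^{(\tau)}u_v(\tau,Y_1-\tau)\Big]\notag\\
&\le1+4b(\nu k/\zeta)^b\kappa x.\label{eq:Phi}
\end{align}
The last step uses \eqref{eq:few} and \eqref{eq:calib}, since $\thin_\vartheta Y_1$ is a $\theta$-thinning of $X$.

\emph{Lower bound for $\phi_v$.} Fix $X$ and $v$. For a set $T$ of points of $X$, let $a(T)=\E f_v(T+\thin_\theta(X-T))$, and put $a_v=a(\emptyset)$. Suppose that $a_v>(\theta/q)^b$. Choose $T$ to maximize $a(T)(\theta/q)^{|T|}$. Since $a(T)\le1$, we have $|T|\le b-1$. Let $\tau$ list its labels. By maximality, the function $g=f_v(T+\cdot)$ on subsets of the points of $X-T$ satisfies the hypotheses of Lemma~\ref{lem:global}, with mean $a(T)\ge a_v\ge N^{-b}$.

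Condition on the event that all the points of $T$ are assigned to $X'$. It has probability at least $2^{1-b}$. Each $Y_i$ is then a $t$-thinning of $X-T$. By Lemma~\ref{lem:global}, with probability at least $31/32$,
\[
G_v(\tau,Y_i)\ge\tfrac12\vartheta^{|T|}a(T)\ge\tfrac12(q/t)^{|T|}a_v\ge\zeta a_v\ge e^{-k}.
\]
Maximality also gives $a(T')\le(\theta/q)^{|T|-|T'|}a(T)$ for $T'\subseteq T$. Hence
\[
\E A_v(Y_i+\tau)\le\sum_{T'\subseteq T}\vartheta^{|T'|}a(T')\le(2t/q)^b\vartheta^{|T|}a(T).
\]
With probability at least $31/32$, $A_v(Y_i+\tau)$ is at most $32$ times the right side. We always have $A_v(Y_i+\tau)\ge G_v(\tau,Y_i)$. So with probability at least $15/16$, both conditions in \eqref{eq:heavy} hold and $u_v(\tau,Y_i)\ge\zeta a_v$.

By Markov's inequality, with probability at least $3/4$ this happens for more than $3\nu/4$ indices $i$. If the pair $(\tau,v)$ is also regular, then $\phi_v\ge w(\tau,v)\ge\zeta a_v$. All pairs are regular except with probability $1/N$. Summing over $v$ and averaging over $X$ gives
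\begin{equation}\label{eq:true}
\E\sum_v\min\{\phi_v,1\}\ge2^{-b}\zeta x_1-1,\qquad x_1=\E\sum_va_v\one\{a_v>(\theta/q)^b\}.
\end{equation}

\emph{Combining the bounds.} We have $x=\E\sum_va_v$. By \eqref{eq:calib}, the terms with $X+v\in\cI$ contribute at most $\kappa x$. Therefore $x\le\kappa x+(\theta/q)^bm+x_1$. Lemma~\ref{lem:predict}, \eqref{eq:Phi} and \eqref{eq:true} now give
\[
x\le\kappa x+(\theta/q)^bm+\frac C\zeta\Big(H+\log K+(\nu k/\zeta)^b\kappa x\Big).
\]
The numbers $\nu,k,1/q,1/\zeta$ are at most $(\log N)^C$ and do not depend on $\kappa$, $\theta$ or $p$. We can thus choose $\kappa\ge(\log N)^{-C}$ so that the total coefficient of $x$ on the right is at most $1/2$. Taking $L$ large enough completes the proof.
\end{proof}

\paragraph{Iterating over scales.}
Lemmas~\ref{lem:thin} and~\ref{lem:x} show that for every grid point $P$ and every $\theta\in[1/N,1/L]$,
\begin{equation}\label{eq:step0}
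H(\theta P/L)\le2L\theta P\big(\theta^bm(P)+H(P)+\log K\big).
\end{equation}
We next eliminate $m$. Add an independent copy of $Q_{1/N}$ to $X_P$. The sum leaves $\cI$ whenever a forbidden element is added, and $e^{-y}\le1-y/2$ on $[0,1]$. Hence
\[
e^{H(P)-H(P+1/N)}=\Prob(X_P+Q_{1/N}\in\cI)\le1-\frac{m(P)}{2N},
\]
so $H(P+1/N)-H(P)\ge m(P)/(2N)$. For $p\in[8/N,1]$, the interval $[p/2,p]$ contains at least $pN/4$ grid intervals. It therefore contains a grid point $P$ with $m(P)\le8H(p)/p$.

Let $8/N\le p'\le p\le1$. If $p'\le P/L^2$, apply \eqref{eq:step0} with $\theta=Lp'/P$. Otherwise use $H(p')\le H(p)$ and $p'/p\ge1/(2L^2)$. In both cases
\begin{equation}\label{eq:step}
H(p')\le L'\Big((p'/p)^{b+1}H(p)+p'H(p)+p'\log K\Big),\qquad L'=(\log N)^C .
\end{equation}

Now fix $p\in[8/N,1]$ and let $p_j=p^{(b/(b+1))^j}$. These numbers are nondecreasing, and they satisfy $p_{j+1}^{b+1}=p_j^b$ and $(p_j/p_{j+1})^{b+1}=p_j$. Define
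\[
y_j=\frac{H(p_j)}{Np_j^{b+1}}+\frac{\log K}{Np^b}.
\]
Inequality \eqref{eq:step}, applied to the pair $p_j\le p_{j+1}$, gives $y_j\le2L'y_{j+1}$. For some $j\le C\log\log N$ we have $p_j\ge1/2$, and then $H(p_j)/(Np_j^{b+1})\le2^b$. It follows that
\[
H(p)\le(2L')^{C\log\log N}\big(2^bNp^{b+1}+p\log K\big).
\]
Since $\log K\le C\log N\log(1/\delta)$, this proves Theorem~\ref{thm:cover}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{A cheap design exists.}
Let $p=8n/N$, which is at most $1$ when $c_1$ is large. The size of the set $Q$ in Theorem~\ref{thm:cover} is binomial with mean at least $4n$. By Chebyshev's inequality, $|Q|\ge n$ with probability at least $1/2$. The function $\diam$ is nonincreasing, and $Q$ is uniform given its size. So $\diam(Q)\le\alpha_n$ with probability at least $1/4$. On this event $Q$ meets every member of $\cF_{\alpha_n}$. If that family had no design of cost at most $\delta$, Theorem~\ref{thm:cover} would give
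\[
\log\frac43\le e^{C(\log\log N)^2}\Big(\frac{(8n)^{b+1}}{N^b}+\frac{8n}N\log\frac1\delta\Big).
\]
This contradicts \eqref{eq:N} when $c_1$ is large. Hence $\widehat\alpha\le\alpha_n$.

\paragraph{The design identifies the expert.}
The design $\cC$ does not depend on the exposed set. Call a batch clean if it has no exposed index. The batches of a batching $\cB$ are clean independently, each with probability at least $1/2+2\eta$. By Hoeffding's inequality, fewer than $(1/2+\eta)|\cB|$ are clean with probability at most $e^{-\lambda|\cB|}$. So, with probability at least $1-\delta$, every $\cB\in\cC$ has at least $(1/2+\eta)|\cB|$ clean batches.

On this event the expert has objective value zero, whatever the adversary does. Therefore so does $\pih$, and its loss vanishes on at least half of the batches of each $\cB\in\cC$. At least $\eta|\cB|$ of those batches are clean, and on them $\pih$ agrees with $\pis$. The set $S=\{i:\pih(s_i)\ne\pis(s_i)\}$ thus blocks no member of $\cC$, so $S\notin\cF_{\widehat\alpha}$. We conclude that
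\[
d(\pis,\pih)\le\diam([N]\setminus S)\le\widehat\alpha\le\alpha_n .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:return}}

The first claim is Theorem~\ref{thm:main} with $d$ as in \eqref{eq:d}. For the second, the fraction of $n$-element sets $T$ with $\diam(T)\le\alpha$ is a $U$-statistic of the states, with mean at least $3/4$. By Hoeffding's inequality for $U$-statistics \cite{Hoe}, it falls below $1/2$ with probability at most $\exp(-\lfloor N/n\rfloor/8)$. This is at most $\delta$ by \eqref{eq:N}. Outside this event $\alpha_n\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The tasks.}
Take a hypergraph on a set $O$ of at least $2N$ ordinary states, and add a recovery state and an absorbing failure state. A policy in $\Pi$ is specified by a secret bit $\sigma$, a free bit for every ordinary state, and, for every edge $E$, bits $(z_{E,s})_{s\in E}$ whose sum is $\sigma$ modulo $2$. We call the last bits shares. The action at $s\in O$ lists the free bit and the shares of $s$. The action at the recovery state is $\sigma$.

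Each $\pi\in\Pi$ is the expert of one task. The initial state is uniform on $O$. At an ordinary state, the action of $\pi$ leads to another ordinary state by a fixed rule, and every other action leads to the recovery state. There the action $\sigma$ returns to a uniform ordinary state, and every other action leads to failure. The reward is $0$ in the failure state and $1$ elsewhere. Every policy with the right secret is optimal. Hence $\diam(T)=0$ whenever the states indexed by $T$ contain an edge.

\paragraph{The adversary.}
Draw the expert uniformly from $\Pi$. The law of the recorded states does not depend on it. Call the recorded states \emph{sparse} if they are distinct and each fully recorded edge can be assigned $b+1$ of its states, with no state assigned twice.

Suppose that the states are sparse. For each fully recorded edge, some assigned state is exposed with probability $1-(1-\epsilon)^{b+1}\ge1/2$. Using an extra coin, the adversary can therefore flip one share of that edge with probability exactly $1/2$. It does this independently of the shares and independently across edges. The recorded shares of such an edge are then uniform bits. The recorded shares of a partly recorded edge are uniform already. So the data set is independent of $\sigma$.

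At deployment, the initial state is unrecorded with probability at least $1/2$. Its free bit is then independent of $\sigma$ and of the data, so the learner gets that bit wrong with probability at least $1/2$, independently of $\sigma$. It moves to the recovery state, where it errs with probability at least $1/2$ and receives no reward from time $2$ on. If the states are sparse with probability at least $4/5$, the average sub-optimality is thus at least $\frac45\cdot\frac18\cdot\gamma^2/(1-\gamma)$, and some task attains this average. It remains to choose the hypergraph.

\paragraph{Case (a).}
Let $O$ be a directed cycle of length $2(b+1)N$, which the expert follows. Partition it into edges of $b+1$ consecutive states. The first $N$ states of a trajectory are always sparse, and they contain at least $N/(b+1)-2$ full edges. Keep each index independently with probability $n/(2N)$, where $n\ge c_2N^{b/(b+1)}$ and $c_2$ is large. The kept set contains an edge with probability at least
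\[
1-\exp\Big(-\Big(\frac N{b+1}-2\Big)\Big(\frac n{2N}\Big)^{b+1}\Big)\ge\frac34 ,
\]
and it has at most $n$ elements with probability at least $3/4$. So a uniform $n$-element set contains an edge with probability at least $1/2$, and $\alpha_n=0$.

\paragraph{Case (b).}
Let $|O|=N^3$, and let the expert move to a uniform ordinary state at every step. Make each $(b+2)$-element subset of $O$ an edge independently with probability $N^{-(b+1)}/100$. The recorded states are distinct with probability at least $1-1/N$. Consider the incidence graph between them and the fully recorded edges. The expected number of its cycles through $j\ge2$ states is at most
\[
N^j\big(N^b\cdot N^{-(b+1)}/100\big)^j=100^{-j}.
\]
If the graph is a forest, root each tree at a state and assign to every edge its $b+1$ children. So the states are sparse with probability at least $0.99$.

For $n=\lceil c_2N^{(b+1)/(b+2)}\rceil$, the first $n$ states contain an edge with probability at least
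\[
1-\frac1N-\exp\Big(-\binom n{b+2}\frac{N^{-(b+1)}}{100}\Big)\ge0.99
\]
when $c_2$ and $N$ are large. By Markov's inequality, there is a fixed hypergraph for which each of the two events has probability at least $4/5$. This completes the proof. \qed

\end{document}
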